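\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\soc}{soc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Capacity and Undecidability in Ring-Linear Coding]{On Capacity and Undecidability in Ring-Linear Coding Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codes over rings are studied for their linear structure, but existence bounds that involve only the volume of a ball do not detect this structure.

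This paper determines the list-decoding capacity of linear codes for every finite ring and every weight, as an infimum over the finite modules of the ring. For the homogeneous weight on a Frobenius ring the infimum is a finite linear program. If the ring is also local and the radius is below the average weight, then lists of size $O(1/\varepsilon)$ suffice within $\varepsilon$ of capacity, and linear codes match unrestricted codes only over fields and rings of order four.

We also show that the least redundancy of a linear single-error-correcting code of length $n$ over $R$ is $(c(R)+o(1))\log n$, for a constant $c(R)$ given by a similar infimum. No algorithm decides whether $c(R)$ equals a given integer, even for commutative local rings.
\end{abstract}

\maketitle

\section{Introduction}

Ring-based coding theory owes its growth to the discovery that the Kerdock codes and their relatives become linear when they are read over $\Z_4$ with the Lee weight \cite{ne89,hamm94}. Since then, many other rings and weights have been examined in the hope of finding equally good linear codes. Prominent among these weights is the homogeneous weight \cite{heise}.

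Gassner, Greferath, Rosenthal and Weger \cite{ggrw} introduced a further generalization of the Lee weight on $\Z_4$, the overweight, which is a metric on every finite ring. They gave existence bounds for it, and they proved a Johnson bound for the homogeneous weight with a view to list decoding. Their bounds concern codes that need not be linear. This leaves the question from which the subject started: given a ring and a weight, how good can a \emph{linear} code be?

For a minimum distance proportional to the length, this is open even for binary codes. For list decoding over a field with the Hamming weight, the answer is known. Linear codes achieve the same capacity as unrestricted codes \cite{zp}, they do so with lists of size $O(1/\varepsilon)$ at a gap $\varepsilon$ \cite{ghk}, and the sharp constant for random linear codes was found recently \cite{yz,silas}. Over chain rings, random linear codes are studied in \cite{bhkw}, and the restrictions imposed by the socle on the homogeneous distance in \cite{pw}. The closest results to ours concern random noise. Como and Fagnani \cite{cf} determined the capacity of abelian group codes on symmetric channels in terms of constraints coming from subgroups, see also \cite{sp}. Huang and Skoglund \cite{hs} obtained achievable rates for source coding with matrices over a finite ring, with one constraint for each one-sided ideal. We take the idea of such constraints from these papers.

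Our first result, Theorem~\ref{capacity}, gives the list-decoding capacity of linear codes for every finite ring and every weight. The upper and lower bounds meet because we let the syndromes lie in an arbitrary module. For a class of weights that includes the Hamming weight, the Lee weight and the positive definite homogeneous weights, lists of size $O(1/\varepsilon)$ suffice, provided that the radius is below the average weight of every non-zero right ideal.

In Section~\ref{sec:frob} we evaluate the capacity. For the homogeneous weight on any finite Frobenius ring it is given by a finite linear program. Over a local Frobenius ring it equals the capacity of the residue field, and at radii below the average weight it is strictly smaller than the capacity of unrestricted codes, unless the ring is a field or has four elements. In this sense the behavior of $\Z_4$ is exceptional. We also evaluate the capacity for the overweight on local Frobenius rings.

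Over general rings, the simplest existence problem already has no algorithmic answer. The least redundancy of a linear code of Hamming distance $3$ is $(c(R)+o(1))\log n$, and we prove in Section~\ref{sec:undec} that it is undecidable whether $c(R)$ equals a given integer. This holds for commutative local rings whose maximal ideal has cube zero, and it also holds for codes of overweight distance $5$. The use of a sofic group with unsolvable word problem follows K\"uhne and Yashfe \cite{ky}, who proved that almost multilinear representability of matroids is undecidable. The validity of linear rank inequalities has since been shown to be undecidable as well \cite{bag1,bag2}. In our setting the group has to be encoded in a commutative ring, and the only available constraint is a common lower bound on the ranks of all non-zero ring elements.

\section{Preliminaries}

Let $R\neq0$ be a finite ring with identity, with Jacobson radical $J$ and unit group $R^\times$. Modules are finite left modules unless stated otherwise. For a right ideal $I$ and a module $N$, we write $IN$ for the additive group generated by the products $ay$ with $a\in I$ and $y\in N$. Thus $N$ is faithful if and only if $IN\ne0$ for all $I\neq0$. Logarithms and the Shannon entropy $H$ are taken to base $2$, and $H_q$ denotes the $q$-ary entropy function.

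\begin{definition}
A \emph{linear code} of length $n$ is a submodule $C$ of $R^n$. Its \emph{rate} is $\log|C|/(n\log|R|)$, and its \emph{redundancy} is $\log|R^n/C|$.
\end{definition}

\begin{definition}
A \emph{weight} is a function $w:R\to[0,\infty)$ with $w(0)=0$, extended additively to $R^n$. It is \emph{positive definite} if it vanishes only at $0$. A code $C$ is \emph{$(\rho,L)$-list decodable} if for each $y\in R^n$ at most $L$ codewords $c$ satisfy $w(c-y)\le\rho n$.
\end{definition}

We always assume $\rho>0$, and we put $B=\{x\in R^n\mid w(x)\le\rho n\}$. A linear code is $(\rho,L)$-list decodable if and only if each of its cosets has at most $L$ elements in $B$. The \emph{linear capacity} at radius $\rho$ is the supremum of the rates reached by linear $(\rho,L)$-list decodable codes with $L$ fixed and $n\to\infty$. The \emph{unrestricted capacity} is defined in the same way with arbitrary codes.

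The \emph{overweight} of \cite{ggrw} is $1$ on units and $2$ on non-zero non-units. The \emph{homogeneous weight} of average value $\gamma>0$ on a Frobenius ring is the weight that depends only on $Rx$ and has average $\gamma$ on every non-zero left ideal. It has the same two properties on the right, and by Honold \cite{honold} it is given by
\begin{equation}\label{honold}
w(x)=\gamma\Big(1-\frac1{|R^\times|}\sum_{u\in R^\times}\chi(ux)\Big),
\end{equation}
where $\chi$ is an additive character whose kernel contains no non-zero one-sided ideal.

We use the following standard facts on a finite Frobenius ring, see \cite[\S\S15--16]{lam}. Its left and right socles coincide, and we denote them by $\soc R$. Every simple right module is isomorphic to a minimal right ideal. For every primitive idempotent $e$, the module $Re$ is injective and has the simple socle $(\soc R)e$.

\section{Bounds for Linear Codes}

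\subsection{A Sphere-Packing Bound}

We measure the ball $B$ separately along each right ideal.

\begin{definition}
For a right ideal $I$ and $0<t\le1$, let
\[
h_I(\rho)=\max_{\E\,w(Z)\le\rho}H(Z\mid Z+I),\qquad
\Phi_I(t)=\max_{a\in R}\sum_{x\in a+I}t^{w(x)}.
\]
Here $Z$ ranges over the $R$-valued random variables, and $Z+I$ is the coset of $Z$.
\end{definition}

We often write $h_I$ for $h_I(\rho)$. Since $\rho>0$, we have $h_I>0$ for $I\neq0$. Recall Gibbs' inequality: a distribution $P$ on a set $A\subseteq R$ satisfies
\begin{equation}\label{gibbs}
H(P)+\E_P[w]\log t\;\le\;\log\sum_{x\in A}t^{w(x)},
\end{equation}
with equality if and only if $P$ is proportional to $t^w$ on $A$.

\begin{lemma}\label{entropy}
Let $I$ be a right ideal.
\begin{itemize}
\item[i)] We have $h_I(\rho)=\min_{0<t\le1}\big(\log\Phi_I(t)-\rho\log t\big)$.
\item[ii)] Some coset of $I^n$ contains at least $2^{nh_I-o(n)}$ elements of $B$.
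\end{itemize}
\end{lemma}

\begin{proof}
The conditional entropy is concave in the distribution of $Z$, and $Z=0$ satisfies the constraint strictly. Lagrange duality therefore gives
\[
h_I=\min_{0<t\le1}\max_Z\big(H(Z\mid Z+I)+(\E\,w(Z)-\rho)\log t\big),
\]
and i) follows by applying \eqref{gibbs} to each coset.

For ii), take an optimal distribution $P$ and a word in which each $a\neq0$ occurs $\lfloor nP(a)\rfloor$ times. This word lies in $B$. Permuting entries that are congruent modulo $I$ changes neither its weight nor its coset. By Stirling's formula, we obtain $2^{nh_I-o(n)}$ words in this way.
\end{proof}

Counting words by composition gives $|B|=2^{nh_R+o(n)}$. The usual averaging and random coding arguments \cite{elias} then show that the unrestricted capacity is $1-h_R/\log|R|$. For linear codes, the other ideals matter too.

\begin{definition}
With $N$ ranging over the faithful modules and $I$ over the non-zero right ideals, let
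\[
\sigma(\rho)=\inf_N\max_I\;h_I(\rho)\,\frac{\log|N|}{\log|IN|},
\qquad
c(R)=\inf_N\max_I\;\frac{\log|N|}{\log|IN|}.
\]
\end{definition}

Equivalently, $\sigma(\rho)$ is the infimum of $\lambda\log|N|$ over all modules $N$ and real $\lambda>0$ such that
\begin{equation}\label{feasible}
\lambda\log|IN|\ge h_I\quad\text{for all right ideals }I.
\end{equation}
Since $(aR)N=aN$, we may replace the groups $IN$ in the definition of $c(R)$ by the groups $aN$ with $a\neq0$.

\begin{proposition}[Sphere-packing bound]\label{packing}
Let $C\subseteq R^n$ be linear and $(\rho,L)$-list decodable, and let $Y=R^n/C$. Then
\[
\log|IY|\ge nh_I-\log L-o(n)
\]
for every right ideal $I$. If $\log L=o(n)$, then the redundancy of $C$ is at least $(\sigma(\rho)-o(1))n$.
\end{proposition}

\begin{proof}
The image of $I^n$ in $Y$ is $IY$. Hence a coset of $I^n$ meets exactly $|IY|$ cosets of $C$, and it contains at most $L|IY|$ elements of $B$. The first claim now follows from Lemma~\ref{entropy}. If $\log L=o(n)$, then $N=Y$ satisfies \eqref{feasible} for some $\lambda=(1+o(1))/n$, which gives the second.
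\end{proof}

\subsection{A Gilbert-Varshamov Bound}

Given a module $Y$, choose $y_1,\dots,y_n\in Y$ independently and uniformly, and let
\begin{equation}\label{syndrome}
\varphi:R^n\longrightarrow Y,\qquad x\mapsto\sum_i x_iy_i.
\end{equation}
The kernel of $\varphi$ is a linear code of redundancy at most $\log|Y|$. The syndrome $\varphi(x)$ is uniform on $I(x)Y$, where $I(x)$ is the right ideal generated by the entries of $x$.

\begin{proposition}[Gilbert-Varshamov bound]\label{gv}
Suppose that
\[
\sum_{0\neq x\in R^{2n},\;w(x)<d}\frac1{|I(x)Y|}\le n.
\]
Then there is a linear code of length $n$, minimum distance at least $d$ and redundancy at most $\log|Y|$.
\end{proposition}

\begin{proof}
Use \eqref{syndrome} in length $2n$. For some choice of the $y_i$, the kernel has at most $n$ non-zero words of weight less than $d$. Shorten it on a set of $n$ positions that meets the support of each of these words.
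\end{proof}

This already determines the redundancy of single-error-correcting codes.

\begin{theorem}\label{single}
The least redundancy of a linear code of length $n$ over $R$ with Hamming distance at least $3$ is $(c(R)+o(1))\log n$. If $c(R)\ge3$, then the same is true for overweight distance at least $5$.
\end{theorem}

\begin{proof}
Let $C$ have Hamming distance at least $3$, let $Y=R^n/C$, and let $e_1,\dots,e_n$ be the standard basis. For $a\neq0$, the words $0,ae_1,\dots,ae_n$ lie in distinct cosets of $C$, so $|aY|>n$. Hence $\log|Y|\ge c(R)\log n$. For overweight distance at least $5$, the argument gives $|aY|>n$ for non-zero non-units $a$. Such elements exist, as a field has $c(R)=1$. For units we have $aY=Y$, so the same bound follows.

Conversely, fix a faithful module $N$ and put $\mu=\min_{a\neq0}|aN|$. Let $Y=N^m$, where $m$ is least with $\mu^m\ge8|R|^2n$. There are at most $(2n|R|)^2$ words in $R^{2n}$ with one or two non-zero entries, and they contribute at most $n/2$ to the sum in Proposition~\ref{gv}. This suffices for the Hamming weight.

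Any other non-zero word of overweight at most $4$ has a unit entry, so that $I(x)Y=Y$. There are at most $(2n|R|)^4$ such words. If $c(R)\ge3$, then $|Y|\ge\mu^{3m}$, and they also contribute at most $n/2$. In both cases we obtain redundancy at most
\[
m\log|N|=\frac{\log|N|}{\log\mu}\log n+O_N(1),
\]
and we take the infimum over $N$.
\end{proof}

\begin{remark}
Free modules do not suffice. Let $R=\F_q\oplus V$ with $V^2=0$ and $\dim V=e\ge2$. A free module gives the ratio $e+1$. Identify $V$ with $\F_{q^e}$ as a vector space, and let it act on $N=\F_{q^e}^2$ by $v(a,b)=(0,va)$. This module gives the ratio $2$.
\end{remark}

\subsection{A Capacity Theorem}

We now show that Proposition~\ref{packing} is sharp. As in \cite{zp}, we extract an independent sequence from a list, and as in \cite{mrrsw}, we count such sequences by their joint types. Over a ring, the independence of a word from its predecessors is measured by a right ideal.

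Write $x\cdot v=\sum_ix_iv_i$. For a tuple $T=(z_0,\dots,z_k)$ of words and a further word $z$, let
\begin{align*}
K(T)&=\{v\in R^n\mid (z_j-z_0)\cdot v=0\text{ for all }j\},\\
I(z\mid T)&=\{(z-z_0)\cdot v\mid v\in K(T)\}.
\end{align*}
Then $K(T)$ is a right submodule and $I(z\mid T)$ is a right ideal. Call $z$ and $z'$ \emph{$T$-equivalent} if $(z-z')\cdot v=0$ for all $v\in K(T)$. We regard words and tuples of words as random variables by evaluating them at a common, uniformly chosen position.

\begin{lemma}\label{function}
The coset $z+I(z\mid T)$ is a function of the random variable $T$. If $z$ and $z'$ are $T$-equivalent, then $z-z'$ is also a function of $T$.
\end{lemma}

\begin{proof}
If $T$ takes the same value at positions $i$ and $i'$, then $v=e_i-e_{i'}$ lies in $K(T)$ and $z_0\cdot v=0$. Both claims follow by inserting this $v$ in the definitions.
\end{proof}

For $z\in B$, it follows that the \emph{defect} $h_{I(z\mid T)}-H(z\mid T)$ of $z$ over $T$ is non-negative. A \emph{chain} of length $k$ is a tuple $(z_0,\dots,z_k)$ in $B$ such that $I_j=I(z_j\mid z_0,\dots,z_{j-1})$ is non-zero for $1\le j\le k$. Its \emph{total defect} is the sum of the defects of $z_1,\dots,z_k$ over their predecessors. Put $b=1+\log|R|$.

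\begin{lemma}\label{chains}
Fix $\theta>0$, and suppose that $\log|IY|\ge n(h_I+\theta)$ for all $I\neq0$. With probability tending to $1$ as $n\to\infty$, every chain on which $\varphi$ is constant has length less than $k_0=\lceil b/\theta\rceil$ and total defect less than $b$.
\end{lemma}

\begin{proof}
Fix a chain of length $k\le k_0$ and total defect $\Delta$. Let $G_j$ be the image of the additive map
\[
Y^n\longrightarrow Y^j,\qquad (y_i)_i\mapsto\big(\varphi(z_1-z_0),\dots,\varphi(z_j-z_0)\big).
\]
Taking $y_i=v_iy$ with $v\in K(z_0,\dots,z_{j-1})$ and $y\in Y$, we see that the kernel of the surjection $G_j\to G_{j-1}$ contains $0\times I_jY$. Hence $\varphi$ is constant on the chain with probability
\[
\frac1{|G_k|}\le\prod_{j=1}^k\frac1{|I_jY|}\le2^{-n\sum_j(h_{I_j}+\theta)}.
\]
The tuples of the same joint type are obtained by permuting positions. They have the same ideals and defects, and their number is at most
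\[
2^{nH(z_0,\dots,z_k)}\le2^{n(\log|R|+\sum_jh_{I_j}-\Delta)}.
\]
If $k\theta+\Delta\ge b$, then the probability that $\varphi$ is constant on one of them is at most $2^{-n}$. There are only polynomially many joint types with $k\le k_0$. Thus, with probability tending to $1$, all chains of length $k\le k_0$ on which $\varphi$ is constant satisfy $k\theta+\Delta<b$. This excludes length $k_0$, and hence also all greater lengths.
\end{proof}

To obtain short lists, we need a condition on the weight.

\begin{definition}
A weight is \emph{centered} if $\sum_{x\in a+I}t^{w(x)}<\sum_{x\in I}t^{w(x)}$ for every right ideal $I$, every $a\notin I$ and every $0<t<1$.
\end{definition}

The case $I=0$ shows that a centered weight is positive definite.

\begin{lemma}\label{centered}
Suppose that $w=\sum_\chi\mu_\chi(1-\chi)$ with $\mu_\chi\ge0$, where $\chi$ runs over the additive characters of $R$. Then $\Phi_I(t)=\sum_{x\in I}t^{w(x)}$. If $w$ is also positive definite, then it is centered.
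\end{lemma}

\begin{proof}
Let $t=e^{-\beta}$ with $\beta>0$. Expanding $\exp(\beta\sum\mu_\chi\chi)$ gives $t^w=\sum_\chi\nu_\chi\chi$ with $\nu_\chi\ge0$, and $\nu_\chi>0$ on the group generated by the support of $\mu$. If $w$ is positive definite, then the characters in this support have trivial common kernel, so they generate all characters. Both claims now follow from
\[
\sum_{x\in a+I}t^{w(x)}=|I|\sum_{\chi|_I=1}\nu_\chi\chi(a).\qedhere
\]
\end{proof}

The lemma applies to the Hamming weight, with $\mu_\chi=1/|R|$, and to the homogeneous weight, by \eqref{honold}. It also applies to the Lee weight on $\Z_m$. Indeed, this weight equals $|A|-|A\cap(A+x)|$ for $A=\{1,\dots,\lfloor m/2\rfloor\}$, so we may take $\mu_\chi=|\sum_{a\in A}\chi(a)|^2/m$.

\begin{lemma}\label{rigid}
Let $w$ be centered, and let $\rho$ be less than the average weight of every non-zero right ideal. For each $\delta>0$ there is an $\eta>0$, independent of $n$ and $T$, with the following property. If $z,z'\in B$ are $T$-equivalent and differ in more than $\delta n$ positions, and if $I(z\mid T)\neq0$, then the defect of $z$ over $T$ exceeds $\eta$.
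\end{lemma}

\begin{proof}
There are finitely many right ideals, so we may fix $I=I(z\mid T)=I(z'\mid T)$. By continuity, there is a $t\in(0,1)$ such that the distribution $Q$ on $I$ proportional to $t^w$ has mean weight $\rho$. Then $h_I\ge H(Q)=\log\Phi_I(t)-\rho\log t$. For a distribution $P$ supported in a single coset of $I$, put
\[
g(P)=\log\Phi_I(t)-H(P)-\E_P[w]\log t.
\]
As $w$ is centered, \eqref{gibbs} shows that $g(P)\ge0$, with equality only for $P=Q$. Call $P$ \emph{bad} if $P(x)\ge P(0)$ for some $x\neq0$. The bad distributions form a compact set that does not contain $Q$, so $g\ge\kappa$ on this set for some $\kappa>0$.

Let $\eta=\kappa\delta/2$, and suppose that the defect is at most $\eta$. By Lemma~\ref{function}, the conditional distribution $P_T$ of $z$ given $T$ is supported in a single coset, and
\[
\E\,g(P_T)\le h_I-H(z\mid T)\le\eta.
\]
Hence $P_T$ is bad with probability at most $\delta/2$. Since $z-z'$ is a function of $T$, we have $H(z'\mid T)=H(z\mid T)$, and the same conclusion holds for $z'$. Outside an event of probability at most $\delta$, both conditional distributions thus have $0$ as their unique most likely value. They are translates of each other by the value of $z-z'$, which must then be $0$. So $z$ and $z'$ differ in at most $\delta n$ positions, a contradiction.
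\end{proof}

\begin{theorem}[Capacity of linear codes]\label{capacity}
Let $R$ be a finite ring, $w$ a weight on $R$ and $\rho>0$. Then the linear capacity at radius $\rho$ is
\[
\Gamma(\rho)=1-\frac{\sigma(\rho)}{\log|R|}.
\]
More precisely, the following hold, with implied constants depending only on $R$, $w$ and $\rho$.
\begin{itemize}
\item[i)] Linear $(\rho,2^{o(n)})$-list decodable codes have rate at most $\Gamma(\rho)+o(1)$.
\item[ii)] For $0<\varepsilon<1$ and all sufficiently large $n$, there is a linear $(\rho,L)$-list decodable code of rate at least $\Gamma(\rho)-\varepsilon$ with $L=2^{O(1/\varepsilon)}$.
\item[iii)] If $w$ is centered and $\rho$ is less than the average weight of every non-zero right ideal, then ii) holds with $L=O(1/\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) is Proposition~\ref{packing}. Write $\sigma=\sigma(\rho)$ and $h=\min_{I\neq0}h_I$. Choose $N$ and $\lambda$ satisfying \eqref{feasible} with $\lambda\log|N|\le\sigma+\varepsilon/4$, and put
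\[
\varepsilon'=\frac{\varepsilon}{4(\sigma+1)},\qquad\theta=\varepsilon'h,\qquad Y=N^{\lceil(1+\varepsilon')\lambda n\rceil}.
\]
For large $n$ we have $\log|Y|\le(\sigma+\varepsilon)n$, so $C=\ker\varphi$ has the required rate. Moreover, Lemma~\ref{chains} applies with $k_0=O(1/\varepsilon)$.

Fix $\delta>0$, independently of $\varepsilon$, such that at most $2^{nh/2}$ words have Hamming weight at most $\delta n$. A non-zero word lies in $C$ with probability at most $2^{-nh}$. We may therefore fix $\varphi$ such that the conclusion of Lemma~\ref{chains} holds and $C$ has Hamming distance greater than $\delta n$.

Let $\Lambda\neq\emptyset$ be the intersection of $B$ with a coset of $C$. We build a maximal chain $T$ in $\Lambda$, starting from any $z_0$, and follow the partition of $\Lambda$ into $T$-equivalence classes. Initially $K(T)=R^n$, so the classes are singletons. A word $z$ can be appended if and only if it lies outside the class of $z_0$. Hence, after fewer than $k_0$ steps, $\Lambda$ is a single class.

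Appending $z$ replaces $K=K(T)$ by a subgroup $K'$ of index $|I(z\mid T)|\le|R|$. Fix a word $x_*$ in a new class. The old class of any $x$ in this new class is determined by the map $K/K'\to R$, $v\mapsto(x-x_*)\cdot v$. Thus each new class is a union of at most $D=|R|^{|R|}$ old classes. It follows that $|\Lambda|\le D^{k_0}$, which proves ii).

For iii), take $\eta$ from Lemma~\ref{rigid}, and call a class \emph{open} if it does not contain $z_0$. Whenever some open class has at least two elements, we append one of these elements. By Lemma~\ref{rigid}, such a step has defect greater than $\eta$, so there are fewer than $s=b/\eta$ steps of this kind. Each of them multiplies the maximal size of an open class by at most $D$. Before any other step all open classes are singletons, and so after it they have size at most $D$. Consequently, no open class ever has more than $D^{s+1}$ elements. The class of $z_0$ absorbs at most $D$ open classes in each step, and therefore
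\[
|\Lambda|\le1+k_0D^{s+2}.
\]
Since $D$ and $s$ do not depend on $\varepsilon$, this proves iii).
\end{proof}

The constant $c(R)$ now has a second meaning. At small radii, it is the factor by which linearity increases the redundancy needed for list decoding.

\begin{corollary}\label{lownoise}
For the Hamming weight, $\sigma(\rho)/h_R(\rho)\to c(R)$ as $\rho\to0$.
\end{corollary}

\begin{proof}
We have $\Phi_I(t)=1+(|I|-1)t$. For $I\neq0$ and $\rho\le1/2$, Lemma~\ref{entropy} gives $h_I=H_2(\rho)+\rho\log(|I|-1)$, and so $h_I/h_R\to1$. Finally, $\sigma(\rho)$ lies between $c(R)\min_{I\neq0}h_I$ and $c(R)\max_Ih_I$.
\end{proof}

\section{The Capacity over Frobenius Rings}\label{sec:frob}

In this section $R$ is a finite Frobenius ring. We begin with a well-known decomposition.

\begin{lemma}\label{split}
Every module has the form $P\oplus N'$, where $P$ is projective and $(\soc R)N'=0$.
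\end{lemma}

\begin{proof}
If $(\soc R)N\neq0$, then $(\soc R)ey\neq0$ for some primitive idempotent $e$ and some $y\in N$. The map $Re\to N$, $x\mapsto xy$, is non-zero on the simple socle of $Re$, and hence it is injective. As $Re$ is an injective module, its image splits off, and we proceed by induction.
\end{proof}

\subsection{The Homogeneous Weight}

Let $w$ be homogeneous of average value $\gamma$. By \eqref{honold}, its average on every coset of a non-zero right ideal is $\gamma$. If $x\notin\soc R$, then $xJ\neq0$, and $w$ is constant on the coset $x+xJ=x(1+J)$. Hence $w=\gamma$ outside the socle. The next lemma shows that only the ideals within the socle affect the capacity.

\begin{lemma}\label{step}
Let $I'\subset I$ be non-zero right ideals with $I\cap\soc R\subseteq I'$, such that $I/I'$ is isomorphic to a minimal right ideal $S$. Then
\[
h_I\le h_{I'}+h_S.
\]
The inequality is strict if $\rho<\gamma$ and either $|S|>2$ or $I'\not\subseteq\soc R$.
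\end{lemma}

\begin{proof}
Put $\psi=1-w/\gamma$, so that $|\psi|\le1$ by \eqref{honold}. For a right ideal $A$, let $f_A(\beta)$ be the average of $e^{\beta\psi}$ over $A$. By Lemma~\ref{centered},
\[
\Phi_A(e^{-\beta/\gamma})=|A|\,e^{-\beta}f_A(\beta).
\]
In view of Lemma~\ref{entropy} and $|I|=|I'||S|$, it suffices to prove that
\begin{equation}\label{mgf}
f_I(\alpha+\beta)\le f_{I'}(\alpha)f_S(\beta)\quad\text{for all }\alpha,\beta\ge0.
\end{equation}
Write $f=f_{I'}$ and $p=|S|-1$. Since $\psi=0$ on $I\setminus I'$ and $\psi=-1/p$ on $S\setminus\{0\}$, inequality \eqref{mgf} reads
\[
f(\alpha+\beta)+p\le f(\alpha)\big(e^\beta+pe^{-\beta/p}\big).
\]
We have $f(0)=1$, $f'(0)=0$ and $0\le f''\le f$. Hence $f^2-f'^2$ is non-decreasing on $[0,\infty)$, which gives $1+f'^2\le f^2$ there. By convexity, $e^{\beta\psi}\le\cosh\beta+\psi\sinh\beta$. Using also the Cauchy-Schwarz inequality, we get
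\begin{align*}
f(\alpha+\beta)+p&\le f(\alpha)\cosh\beta+f'(\alpha)\sinh\beta+p\\
&\le f(\alpha)\Big(\cosh\beta+\sqrt{\sinh^2\beta+p^2}\Big)\\
&\le f(\alpha)\big(\cosh\beta+\sinh\beta+pe^{-\beta/p}\big).
\end{align*}
After squaring, the last step is equivalent to $p\sinh(\beta/p)\le\sinh\beta$, which holds for $p\ge1$. This proves \eqref{mgf}.

If $\rho<\gamma$, then the minimum defining $h_S$ in Lemma~\ref{entropy} is attained at some $\beta>0$. For this $\beta$, the first step is strict if $\psi$ vanishes somewhere on $I'$, and the last step is strict if $p>1$.
\end{proof}

\begin{theorem}\label{lp}
Let $R$ be a finite Frobenius ring with indecomposable projective modules $P_1,\dots,P_r$. For the homogeneous weight, $\sigma(\rho)$ is the minimum of $\sum_i\lambda_i\log|P_i|$ over all $\lambda_1,\dots,\lambda_r\ge0$ such that
\[
\sum_i\lambda_i\log|IP_i|\ge h_I(\rho)\quad\text{for all right ideals }I\subseteq\soc R.
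\]
\end{theorem}

\begin{proof}
Let $N$ and $\lambda$ satisfy \eqref{feasible}, and decompose $N$ as in Lemma~\ref{split}. The multiplicities of the $P_i$ in $P$, scaled by $\lambda$, form a feasible point of value at most $\lambda\log|N|$. Hence $\sigma(\rho)$ is at least the stated minimum.

Conversely, take a feasible point and put $y(I)=\sum_i\lambda_i\log|IP_i|$. We claim that $y(I)\ge h_I$ for every right ideal $I$. If $I\not\subseteq\soc R$, choose a maximal submodule $I'$ of $I$ containing $I\cap\soc R$, and a minimal right ideal $S\cong I/I'$. Since $P_i$ is flat, we have $IP_i\cong I\otimes_RP_i$, and therefore $y(I)=y(I')+y(S)$. The claim follows by induction from Lemma~\ref{step}. Thus $N=\bigoplus_iP_i^{\lceil k\lambda_i\rceil}$ and $\lambda=1/k$ satisfy \eqref{feasible}, and we let $k\to\infty$.
\end{proof}

\begin{corollary}\label{local}
Let $R$ be a local Frobenius ring with residue field $\F_q$, let $w$ be homogeneous of average value $\gamma$, and let $0<\rho<\gamma$. Then
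\[
\Gamma(\rho)=1-H_q\Big(\frac{q-1}{q}\cdot\frac\rho\gamma\Big),
\]
and lists of size $O(1/\varepsilon)$ suffice at rate $\Gamma(\rho)-\varepsilon$. The linear capacity equals the unrestricted capacity if and only if $R$ is a field or $|R|=4$.
\end{corollary}

\begin{proof}
Let $|R|=q^\ell$. The socle $S$ has $q$ elements, and the only indecomposable projective module is $R$. Theorem~\ref{lp} gives $\sigma(\rho)=\ell h_S$. On $S$, the weight is $\gamma q/(q-1)$ times the Hamming weight, so the formula follows from Lemmas~\ref{entropy} and~\ref{centered}. The weight is positive definite, so Theorem~\ref{capacity}~iii) applies.

Now apply Lemma~\ref{step} along a composition series of $R$. It gives $h_R<\ell h_S$ if $\ell\ge3$, and also if $\ell=2$ and $q>2$. For $\ell=1$ equality is trivial. For $\ell=q=2$ we have $\Phi_R(t^2)=(1+t^{2\gamma})^2=\Phi_S(t)^2$, and so $h_R=2h_S$.
\end{proof}

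For example, over $\Z_8$ at radius $\gamma/2$, the linear capacity is about $0.189$ and the unrestricted capacity is about $0.230$.

\subsection{The Overweight}

For the overweight, we have to consider both the socle and the whole ring.

\begin{theorem}
Let $R$ be a local Frobenius ring with residue field $\F_q$, socle $S$ and order $q^\ell$, where $\ell\ge2$. For the overweight,
\[
\sigma(\rho)=\max\{h_R(\rho),\,\ell h_S(\rho)\},
\]
where $h_R$ and $h_S$ are obtained from Lemma~\ref{entropy} with
\[
\Phi_R(t)=1+(q^\ell-q^{\ell-1})t+(q^{\ell-1}-1)t^2,\qquad
\Phi_S(t)=\max\{1+(q-1)t^2,\,qt\}.
\]
If $q=2$ and $\rho<1$, then $\Gamma(\rho)=1-H_2(\rho/2)$, and lists of size $O(1/\varepsilon)$ suffice at rate $\Gamma(\rho)-\varepsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{split}, every module satisfies $|N|\ge|SN|^\ell$. The ideals $R$ and $S$ therefore give the lower bound on $\sigma(\rho)$.

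Let $I$ be a right ideal of order $q^j$ with $0<j<\ell$. Each of its cosets consists entirely of units or entirely of non-units, so $\Phi_I(t)=\max\{1+(q^j-1)t^2,\,q^jt\}$. The binomial theorem gives $\Phi_I(t^j)\le\Phi_S(t)^j$ for $0<t\le1$, and hence $h_I\le jh_S$. The choice $N=R$ now gives the upper bound.

If $q=2$ and $\rho<1$, then $\Phi_S(t)=1+t^2$, so $\Gamma(\rho)\le1-H_2(\rho/2)$. In this case the overweight is pointwise at least the homogeneous weight of average value $1$. The codes of Corollary~\ref{local} are thus list decodable for the overweight as well.
\end{proof}

\section{An Undecidability Theorem for Local Rings}\label{sec:undec}

We now show that the optimization over modules cannot be carried out exactly by any algorithm. Fix a finite field $F$. We first express $c(R)$, for certain $F$-algebras, as a problem on ranks.

Let $U$ be a finite-dimensional $F$-space. Let $M$ be a symmetric $m\times m$ matrix with entries in $U$, whose rows are linearly independent over $F$. Take a space $V$ with basis $v_1,\dots,v_m$, and define
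\[
R_M=F\oplus V\oplus U,\qquad v_iv_j=M_{ij},\qquad UV=VU=U^2=0.
\]
This is a commutative local ring with $J=V\oplus U$ and $J^3=0$. For finite-dimensional spaces $N_0,N_2$ and a linear map $A:U\to\operatorname{Hom}_F(N_0,N_2)$, let $A(M)$ be the block matrix $(A(M_{ij}))$, and put $\mu(A)=\min_{0\neq x\in U}\rk A(x)$.

\begin{lemma}\label{pencil}
We have
\[
c(R_M)=\inf_{A:\;\mu(A)>0}\frac{\dim N_0+\rk A(M)+\dim N_2}{\mu(A)}.
\]
\end{lemma}

\begin{proof}
Since the rows of $M$ are independent, every non-zero element of $R_M$ has a non-zero multiple in $U$. Hence the minimum of $\dim aN$ over $a\neq0$ is attained on $U$.

Given a module $N$, let $N_0=N/JN$ and $N_2=UN$, and let $A$ be induced by the action of $U$. The map $A(M):N_0^m\to N_2^m$ factors through $JN/UN$, by means of $(y_j)_j\mapsto\sum_jv_jy_j$ and $y\mapsto(v_iy)_i$. Thus the numerator is at most $\dim N$.

Conversely, given $A$, let $N_1\subseteq N_2^m$ be the image of $A(M)$, and put $N=N_0\oplus N_1\oplus N_2$. Let $v_j$ map $N_0$ to $N_1$ by the $j$th block column of $A(M)$, and $N_1$ to $N_2$ by the $j$th projection. Let $x\in U$ map $N_0$ to $N_2$ by $A(x)$, and let the remaining actions of $V$ and $U$ be zero. This defines a module whose dimension is the numerator. In both directions, $\dim xN=\rk A(x)$ for all $x\in U$.
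\end{proof}

We use the following theorem of Kharlampovich.

\begin{theorem}[\cite{kh}]
There is a finitely presented solvable group with unsolvable word problem.
\end{theorem}

Fix such a group $G$, with generators $g_1,\dots,g_s$ and finitely many non-empty, freely reduced relators. Being solvable, $G$ is amenable and hence sofic, see \cite{pestov}. We need the following consequence. If $u$ is a word with $u\neq1$ in $G$ and $\varepsilon>0$, then for some $n$ there are permutations $\pi_1,\dots,\pi_s$ of $n$ points such that
\begin{equation}\label{sofic}
\begin{gathered}
\text{$r(\pi)$ moves at most $\varepsilon n$ points for each relator $r$,}\\
\text{$u(\pi)$ fixes at most $\varepsilon n$ points.}
\end{gathered}
\end{equation}

To encode the relations of $G$ in a symmetric matrix, we use the operation
\[
\tau_b(a)=ba^{-1}b
\]
on the units of a ring, which is known as the core of the unit group \cite{joyce}. Direct calculation gives
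\begin{equation}\label{core}
\tau_b(\tau_b(a))=a,\qquad\tau_b(\tau_d(a))=\tau_{\tau_b(d)}(\tau_b(a)).
\end{equation}

Let $X$ consist of the variables $z$, $z'$ and $x_{ij}$, for $1\le i\le s$ and $1\le j\le4$. Let $U$ be the $F$-space with basis $X$. Put
\[
\Theta_{g_i}=\tau_{x_{i1}}\tau_{x_{i2}}\tau_{x_{i3}}\tau_{x_{i4}},
\]
let $\Theta_{g_i^{-1}}$ be the composition in reverse order, and extend $\Theta$ to words by composition. To a non-empty, freely reduced word $u$ we attach the equations
\begin{equation}\label{system}
\Theta_r(x)=x\quad(r\text{ a relator},\ x\in X),\qquad\Theta_u(z)=z'.
\end{equation}
Each of them has the form $\tau_{b_k}\cdots\tau_{b_1}(a)=d$, where $a,d,b_j\in X$, the number $k$ is a positive multiple of $4$, and $b_j\neq b_{j+1}$. We represent it by the symmetric tridiagonal matrix of order $k+1$
\begin{equation}\label{block}
\begin{pmatrix}
a&b_1&&&\\
b_1&0&b_2&&\\
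&b_2&\ddots&\ddots&\\
&&\ddots&0&b_k\\
&&&b_k&-d
\end{pmatrix}.
\end{equation}
Its rows are independent over $F$. Indeed, in a vanishing combination, column $j$ forces the coefficients of rows $j-1$ and $j+1$ to be zero for $2\le j\le k$, and this covers all rows.

Let $M$ be the block diagonal sum of these matrices, let $K_u$ be the sum of their parameters $k$, and put $R_u=R_M$. Both $R_u$ and $K_u$ are computable from $u$.

\begin{lemma}\label{blockrank}
Substitute matrices of a common size for the variables in \eqref{block}. The resulting rank is at least $\sum_j\rk b_j$. If the matrices are invertible of order $n$, then the rank is
\[
kn+\rk\big(\tau_{b_k}\cdots\tau_{b_1}(a)-d\big).
\]
\end{lemma}

\begin{proof}
Deleting the first block row and the last block column leaves a block triangular matrix with diagonal $b_1,\dots,b_k$, which proves the first claim. For the second, put $p_j=(-1)^j\tau_{b_j}\cdots\tau_{b_1}(a)$, so that $p_0=a$ and $p_j=-b_jp_{j-1}^{-1}b_j$. Block elimination produces the invertible pivots $p_0,\dots,p_{k-1}$ and the last diagonal entry $p_k-d$. Since $k$ is even, the claim follows.
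\end{proof}

By Lemmas~\ref{pencil} and~\ref{blockrank}, we always have $c(R_u)\ge K_u+2$.

\begin{proposition}\label{reduction}
We have $c(R_u)=K_u+2$ if and only if $u\neq1$ in $G$.
\end{proposition}

\begin{proof}
Suppose first that $c(R_u)=K_u+2$. Take a sequence of maps $A=A_\nu$ that approaches the infimum in Lemma~\ref{pencil}, and write $\mu=\mu(A)$. The spaces $N_0$ and $N_2$ have dimension at least $\mu$, and a block \eqref{block} has rank at least $k\mu$. Each of these bounds is therefore attained up to $o(\mu)$. By adding zero rows or columns, we may assume that all $A(x)$ are square of order $n=n_\nu=(1+o(1))\mu$.

Let $\mathcal M$ be the quotient of $\prod_\nu F^{n_\nu\times n_\nu}$ by the ideal of the sequences $(B_\nu)$ with $\rk B_\nu/n_\nu\to0$. This is a non-zero ring. For $0\neq x\in U$, the matrix $A(x)$ differs from an invertible matrix by one of rank $o(n)$, so $x$ defines a unit of $\mathcal M$. In particular $z\neq z'$ in $\mathcal M$.

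Replace $A(x)$ by such an invertible matrix for each $x\in X$. The rank of every block changes by $o(n)$, so Lemma~\ref{blockrank} shows that the equations \eqref{system} hold in $\mathcal M$. Let $Q$ be the smallest set of units of $\mathcal M$ that contains the images of $X$ and is closed under $(b,a)\mapsto\tau_b(a)$. By \eqref{core}, each $\Theta_{g_i}$ is a permutation of $Q$ that respects this operation, and its inverse is $\Theta_{g_i^{-1}}$. For a relator $r$, the map $\Theta_r$ fixes the generators of $Q$, and hence all of $Q$. Thus $\Theta$ defines an action of $G$ on $Q$. Since $\Theta_u(z)=z'\neq z$, we conclude that $u\neq1$.

Conversely, suppose that $u\neq1$. Let $0<\varepsilon<1$, and regard the permutations in \eqref{sofic} as matrices over the algebraic closure $\overline F$. Every cycle is a product of two reflections, so we can write $\pi_i=\alpha_i\beta_i$ with permutation matrices satisfying $\alpha_i^2=\beta_i^2=I_n$. Let $Z$ be a diagonal matrix whose entries $\zeta_1,\dots,\zeta_n\in\overline F$ are linearly independent over $F$. For a scalar $\lambda\in\overline F^\times$ to be chosen below, define the $F$-linear map $A$ by
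\begin{align*}
A(x_{i1})&=\lambda^{2i-1}\alpha_i,&A(x_{i2})&=\lambda^{2i}I_n,&A(z)&=Z,\\
A(x_{i3})&=\lambda^{1-2i}\beta_i,&A(x_{i4})&=\lambda^{-2i}I_n,&A(z')&=u(\pi)Zu(\pi)^{-1}.
\end{align*}
In
\[
\Theta_{g_i}(a)=x_{i1}x_{i2}^{-1}x_{i3}x_{i4}^{-1}\;a\;x_{i4}^{-1}x_{i3}x_{i2}^{-1}x_{i1}
\]
the powers of $\lambda$ cancel, so $\Theta_{g_i}$ becomes conjugation by $\pi_i$. The last equation in \eqref{system} thus holds exactly. By \eqref{sofic}, each of the others holds up to a matrix of rank at most $2\varepsilon n$. If $E$ is the number of equations, then Lemma~\ref{blockrank} gives
\[
\rk A(M)\le(K_u+2E\varepsilon)n.
\]

It remains to bound $\rk A(x)$ from below for $0\neq x\in U$. Suppose that some $x_{ij}$ occurs in $x$. The $x_{ij}$ carry distinct non-zero exponents of $\lambda$, so either the highest or the lowest coefficient of the Laurent polynomial $A(x)$ is invertible. Its determinant is then a non-zero Laurent polynomial in $\lambda$. As $U$ is finite, we can choose $\lambda$ such that all these matrices $A(x)$ are invertible.

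Otherwise $x=az+a'z'$ with $(a,a')\in F^2\setminus\{0\}$. Then $A(x)$ is diagonal with entries $a\zeta_j+a'\zeta_{j'}$, where $j'=u(\pi)^{-1}(j)$. These are non-zero whenever $j'\neq j$, so $\rk A(x)\ge(1-\varepsilon)n$.

All entries lie in a finite extension of $F$, and restricting scalars to $F$ multiplies all dimensions and ranks by the same factor. Lemma~\ref{pencil} now gives
\[
c(R_u)\le\frac{K_u+2+2E\varepsilon}{1-\varepsilon},
\]
and we let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{undecidable}
Fix a finite field $F$. Consider as input an integer $k$ and the multiplication table of a finite commutative local $F$-algebra $R$ with residue field $F$ and $J^3=0$. Each of the following questions is undecidable.
\begin{itemize}
\item[i)] Is $c(R)=k$?
\item[ii)] Are there linear codes over $R$ of length $n\to\infty$, Hamming distance at least $3$ and redundancy at most $(k+o(1))\log n$?
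\item[iii)] Are there linear codes over $R$ of length $n\to\infty$, overweight distance at least $5$ and redundancy at most $(k+o(1))\log n$?
\item[iv)] For the Hamming weight, does $\sigma(\rho)/h_R(\rho)$ tend to $k$ as $\rho\to0$?
\end{itemize}
\end{theorem}

\begin{proof}
Take $R=R_u$ and $k=K_u+2$, so that $c(R)\ge k\ge3$. By Theorem~\ref{single} and Corollary~\ref{lownoise}, the four questions have the same answer. By Proposition~\ref{reduction}, the answer is positive if and only if $u\neq1$ in $G$. An algorithm for any of them would thus solve the word problem of $G$.
\end{proof}

\begin{remark}
For some ring $R_u$, no module attains the infimum $c(R_u)$. Otherwise we could solve the word problem by searching simultaneously for a module with ratio $K_u+2$ and for a derivation of $u=1$.
\end{remark}

\begin{remark}
Theorem~\ref{undecidable} concerns exact values. It leaves open whether $c(R)$ and $\sigma(\rho)$ can be computed to any prescribed accuracy.
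\end{remark}

\end{document}
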